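\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pmm}{\{-1,1\}}
\newcommand{\Popt}{\mathsf{P}_{opt}}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\err}{\mathsf{err}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{On Agnostic PAC Learning in $r$ Rounds: Reweighted $\Ltwo$-Polynomial Regression and the Sharp Constant $\pi^2/16$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\Ltwo$-polynomial regression learns any polynomial-approximated class with error about $2\Popt$, where $\Popt$ is the best error in the class, and it needs only one round of averages over the data. We determine how far the factor $2$ can be lowered by any method that uses $r$ rounds of statistical queries. The optimal factor is $1+(\pi^2/16+o(1))/r^2$. It is attained by an explicit algorithm that solves one weighted least-squares problem per round. The matching lower bound holds for half-spaces on the $d$-dimensional cube that are approximated by linear functions. It allows the learner $2^{d^{\Omega(1)}}$ queries of tolerance $2^{-d^{\Omega(1)}}$ and an output list of $2^{d^{\Omega(1)}}$ arbitrary predictors. For one round the optimal factor is exactly $5/4$, and no fixed number of rounds gives factor $1$.
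\end{abstract}

\section{Introduction}
We consider agnostic PAC learning \cite{KSS} of a class whose members are within $\epsilon$, in $2$-norm, of polynomials of degree $k$. Let $\Popt$ be the least error in the class. Heidari and Szpankowski \cite{HS21} showed that least squares learns such a class with error $2\Popt+O(\epsilon)$, improving the factor $8$ of \cite{KKMS}. Regression with the $\mathcal{L}_1$ loss attains $\Popt+O(\epsilon)$ \cite{KKMS}.

The appeal of least squares is how little it asks of the data. Its normal equations consist of averages that are specified in advance and collected in one pass. The same is true of the low-degree algorithm \cite{LMN} and of its version in \cite{HS21}. Iterative solvers for $\mathcal{L}_1$ regression return to the data many times. We therefore ask how far the factor $2$ can be improved with one round of averages, and what each further round is worth.

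We formalize averages as statistical queries \cite{Kearns}. With $r$ rounds, this model covers least squares with arbitrary features and rounding, methods based on higher moments, and $r$ steps of gradient descent, Newton's method or reweighted least squares. As in \cite{HS21}, the learner is told the degree but not the class or the input distribution. We write $\alpha_r$ for the best factor attainable in $r$ rounds.

\subsection{Our approach}
Let $c$ be the best classifier in the class. The residual of any weighted polynomial regression is nearly orthogonal to $c$ in the weighted inner product. Our algorithm records, at each input $x$, the contribution of $x$ to these orthogonality relations for each of the four possible values of the label and $c(x)$. It chooses the weights so that, after $r$ rounds, the four records pay for the error of a prediction at $x$, whatever values the fitted polynomials take there.

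For the lower bound we first construct small random processes $P_1,\dots,P_r$ that satisfy a one-sided form of all these relations and still predict the label poorly. We then encode such a process on the Boolean cube in $r+1$ nested layers, so that a round of queries opens only one layer. The encoding uses a special feature of $\Ltwo$ approximation: outliers of negligible $2$-norm can cancel moments of degree three and higher. Only the first two moments remain informative, and these are the ones that least squares uses.

\subsection{Summary of the Results}
\textbf{1)} For large $r$, a sequence of $r$ weighted regressions attains the factor $1+(\pi^2/16+o(1))/r^2$ (Theorem \ref{thm:upper}).

\textbf{2)} No $r$-round learner has a smaller constant than $\pi^2/16$, even with $2^{d^{\Omega(1)}}$ queries and output predictors (Theorems \ref{thm:lower} and \ref{thm:main}). Thus the factor $1+\gamma$ takes $(\pi/4+o(1))/\sqrt{\gamma}$ rounds as $\gamma\to0$.

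\textbf{3)} For every $r$ we have $\alpha_r\geq 1+1/(4r^2)$, with equality at $r=1$ (Theorem \ref{thm:main}). Ordinary least squares, suitably rounded, is therefore optimal among all one-round learners.

The lower bounds are for fixed $r$ and large dimension, and they use non-product marginals. We do not determine $\alpha_r$ exactly for any individual $r\geq2$.

\subsection{Related Works}
A factor $2$ was also obtained by Jackson \cite{Jackson} with the randomized rounding of \cite{BFJKMR}. For juntas, a variant of least squares has factor $1$ \cite{HS23}. Under Gaussian marginals, $\mathcal{L}_1$ regression is essentially optimal in statistical query complexity \cite{DKPZ}, a measure that does not count rounds.

One-round lower bounds appear in \cite{KLNRS,DanielyF,DaganF}. The closest to ours is that of Dagan and Feldman \cite{DaganF} for large-margin half-spaces. We borrow three of their devices: encoding a real number in biased bits, masking the bits with random signs, and bounding queries by moment matching and Parseval's identity (see also \cite{DKS}). Their instances are noiseless, whereas least squares solves the noiseless case of our problem. They leave multi-round bounds open. Round hierarchies are known for pointer chasing under local privacy \cite{JMR}. Revealing one hidden object per round is also the plan of lower bounds for parallel convex optimization \cite{Nemirovski,DG}, which apply to local oracles only.

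Reweighted least squares is a classical method. Ene and Vladu \cite{EV} analyze it for general $\ell_1$ regression, with an iteration count that grows with the number of data points. We know of no earlier bound relating the number of rounds to the agnostic factor for the classes studied here.

\section{Preliminaries}
\noindent\textbf{Notation:}
The pair $(X,Y)$ has distribution $D$ on $\pmm^d\times\pmm$, and $\norm{f}_s=(\EE|f|^s)^{1/s}$. Predictors may be randomized, and $\err(g)=\PP\{g(X)\neq Y\}$. The space of multilinear polynomials of degree at most $k$ is $\Pk$. We write $|w|$ for the Euclidean norm of a vector and $|p|$ for that of the coefficient vector of $p$. The coordinatewise product is $x\circ x'$, and $x^S=\prod_{i\in S}x_i$. The labels $\pm1$ are abbreviated to $\pm$.

\subsection{Learning in Rounds}
\begin{definition}
A class $\mathcal{C}$ of Boolean functions is \emph{$(\epsilon,k)$-approximated} under $D$ with bound $W\geq1$ if each $c\in\mathcal{C}$ has a $q\in\Pk$ with $\norm{c-q}_2\leq\epsilon$ and $|q|\leq W$. We put $\Popt=\min_{c\in\mathcal{C}}\err(c)$.
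\end{definition}
This is the notion of \cite{HS21}, with $W$ added because averages have finite precision. Our lower bound has $W=k=1$.

\begin{definition}
An \emph{$(r,Q)$-learner} is a randomized algorithm that works in $r$ rounds. In each round it submits at most $Q$ functions $\phi:\pmm^d\times\pmm\to[-1,1]$. It then receives, for each $\phi$, an arbitrary number within $1/Q$ of $\EE\phi(X,Y)$. Finally it outputs at most $Q$ predictors. Its error is the least error among them.
\end{definition}
The output list grants a free final selection, such as the choice of a threshold from a fine grid. Our algorithm outputs a single predictor.

\begin{definition}
A factor $\alpha$ is \emph{attainable in $r$ rounds} if for all $k,W$ and $\zeta>0$ there are $\epsilon>0$ and $(r,\mathrm{poly}(d))$-learners with the following property. For every $d$, every $D$, every $(\epsilon,k)$-approximated class with bound $W$, and all valid answers, the error is at most $\alpha\Popt+\zeta$ with probability at least $2/3$. The infimum of such $\alpha$ is $\alpha_r$.
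\end{definition}

\section{PAC Learning with Reweighted $\Ltwo$-Polynomial Regression}\label{sec:alg}
Let $\gamma=1/4$ if $r=1$, and $\gamma=\frac{\pi^2}{16r^2}(1+r^{-1/3})$ otherwise. Put
\[
f_t=\sqrt{\frac{2\gamma}{r}}\cos\frac{(2t-1)\pi}{4r},\qquad \Gamma_t=\sum_{s\leq t}f_s^2\qquad(1\leq t\leq r),
\]
so that $\Gamma_r=\gamma$. Each input $x$ carries four numbers $S_x(y,c)$, $y,c\in\pmm$, initially zero. We drop the subscript when $x$ is fixed. We call $x$ \emph{active} if $S(+,+)+S(-,-)<1$.

For an active $x$ at the start of round $t$, let
\[
a_y=\sqrt{S(y,y)},\qquad u_y=\sqrt{S(+,y)+S(-,y)+\Gamma_t},\qquad R=u_++u_-.
\]
Lemma \ref{lem:step} shows inductively that the roots exist and $u_y>0$. Choose the positive unit vector $(n_+,n_-)$ such that
\begin{equation}\label{eq:balance}
n_+b_+=n_-b_-,\qquad\text{where } b_y=a_y+u_yn_y.
\end{equation}
It exists and is unique, because along the quarter circle one side decreases to zero and the other increases from zero. With $\rho=\sqrt{b_+^2+b_-^2}$ we have $n_y=b_{-y}/\rho$. Let $L=\rho+Rn_+n_-$. Set $\theta=1$ if $L\leq1$, and $\theta=(1-|a|^2)/(L^2-|a|^2)$ otherwise. The weight and the target of the example $(x,y)$ are
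\begin{equation}\label{eq:weights}
\lambda_y=\theta R^2n_y^2,\qquad z_y=y\Big(1+\frac{2a_y}{Rn_y}\Big).
\end{equation}
For inactive $x$ both are zero. All these quantities depend on $x$ only through the values of the polynomials fitted so far, so they can be computed on demand. The first round has constant weight and target $y$, which is ordinary least squares.

\begin{algorithm}
\caption{Reweighted $\Ltwo$-Polynomial Regression}\label{alg:main}
\hspace*{\algorithmicindent}\textbf{Input:} Degree $k$, bound $W$, number of rounds $r$.
\begin{algorithmic}[1]
\For{$t=1,\dots,r$}
\State Find $p_t\in\Pk$ with $|p_t|\leq W$ minimizing an estimate of $\EE[\lambda_Y(X)(z_Y(X)-p(X))^2]$.
\State Add $\lambda_y(x)\,(c-p_t(x))\,(z_y(x)-p_t(x))$ to $S_x(y,c)$.
\EndFor
\State Put $T_x(y,c)=S_x(y,c)+(1+\gamma)\mathbf{1}\{y\neq c\}$ and $m_y(x)=\min_cT_x(y,c)$.
\State \Return the predictor $\hat g$ that outputs $-y$ with probability $m_y(x)/(m_+(x)+m_-(x))$.
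\end{algorithmic}
\end{algorithm}

The next three lemmas concern one input $x$. They hold for arbitrary real values $p_1(x),\dots,p_r(x)$.

\begin{lem}\label{lem:step}
Let $x$ be active in round $t$. Regard the updated numbers $S'$ as functions of $p=p_t(x)$, and put $U_y=R(1-yp)-u_y$, so that $U_++U_-=R$. If $\theta=1$, then
\begin{equation}\label{eq:squares}
S'(y,y)=(b_y+n_yU_y)^2,\qquad S'(+,c)+S'(-,c)+\Gamma_t=U_c^2.
\end{equation}
In all cases, $S'(y,y)\geq0$ and $S'(+,c)+S'(-,c)\geq-\Gamma_t$ for every $p$, and
\[
\min_p\,[S'(+,+)+S'(-,-)]=\min\{L^2,1\}.
\]
In particular, if $x$ remains active, then $L<1$ and $\theta=1$.
\end{lem}
\begin{proof}
First perform the update with $1$ in place of $\theta$. Then $S'(y,y)=(a_y+Rn_y(1-yp))^2$, which is the first identity. By \eqref{eq:balance}, $a_+n_+-a_-n_-=u_-n_-^2-u_+n_+^2$. This gives
\[
\sum_y\lambda_y(z_y-p)=R(u_--u_+-Rp).
\]
Multiplying by $c-p$ yields $U_c^2-u_c^2$, which proves the second identity. As $p$ varies, the vector $(b_y+n_yU_y)_y$ traces a line with unit normal $(n_-,n_+)$. Its distance from the origin is $n_-b_++n_+b_-+Rn_+n_-=L$.

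The actual update is the convex combination of this one and the old numbers, with coefficients $\theta$ and $1-\theta$. The remaining claims follow by induction on $t$ and the choice of $\theta$.
\end{proof}

The following lemma, proved in Appendix \ref{app:stop}, is the source of the constant $\pi^2/16$.

\begin{lem}\label{lem:stop}
Whenever $x$ is active, $R\leq16r^{3/2}$. There is an absolute constant $r_0$ such that, if $r=1$ or $r\geq r_0$, no input is active after round $r$.
\end{lem}

\begin{lem}\label{lem:round}
If $x$ is inactive after round $r$, then $m_y\geq0$ for both $y$, and $m_++m_-\geq1$.
\end{lem}
\begin{proof}
Consider the last round in which $x$ is active. As a function of that round's value $p$,
\[
T(y,c)=j_{yc}+\lambda_y\big(p-\tfrac{c+z_y}{2}\big)^2
\]
for some constants $j_{yc}$. With $g=(z_+-z_-)/2>0$ and $\mu=\lambda_+\lambda_-/(\lambda_++\lambda_-)$,
\[
\min_p\,[T(+,c)+T(-,c')]=j_{+c}+j_{-c'}+\mu\big(g+\tfrac{c-c'}{2}\big)^2.
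\]
Lemma \ref{lem:step} therefore gives
\[
j_{yy}\geq0,\qquad j_{+c}+j_{-c}+\mu g^2\geq1,\qquad j_{++}+j_{--}+\mu(g+1)^2\leq1.
\]
Subtracting the third inequality from the second gives $j_{+-}\geq j_{++}\geq0$ and $j_{-+}\geq j_{--}\geq0$. So all four values of $T$ are nonnegative. Subtracting the third from the sum of both cases of the second gives
\[
j_{+-}+j_{-+}+\mu(g-1)^2\geq1+2\mu.
\]
Hence $T(+,c)+T(-,c')\geq1$ for all $p$ whenever $(c,c')\neq(+,-)$. In the remaining case the same inequality holds at the actual value of $p$, because $x$ becomes inactive.
\end{proof}

\section{Polynomially Approximated Class}
\subsection{PAC Learning Bounds}
\begin{theorem}\label{thm:upper}
Let $r=1$ or $r\geq r_0$, let $m=\dim\Pk\leq(d+1)^k$, and let $Q\geq m^2+m$. Algorithm \ref{alg:main} can be run as an $(r,Q)$-learner so that, for every $(\epsilon,k)$-approximated class with bound $W$,
\[
\err(\hat g)\leq(1+\gamma)\Popt+O\big(r^4(\epsilon+W^2m/Q)\big).
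\]
\end{theorem}
\begin{proof}
Put $\Lambda=16r^{3/2}+2$. By \eqref{eq:weights} and Lemma \ref{lem:stop}, each of $\lambda_y$, $|\lambda_yz_y|$ and $\lambda_yz_y^2$ is at most $\Lambda^2$. Let $\chi$ be the vector of monomials. In each round we query the entries of $\EE[\lambda_Y\chi\chi^{\top}]$ and $\EE[\lambda_Yz_Y\chi]$ to accuracy $\Lambda^2/Q$. We add $m\Lambda^2/Q$ times the identity to the symmetric estimate of the matrix. The result is positive semidefinite and has error at most $2m\Lambda^2/Q$ in operator norm. First-order optimality of $p_t$ for the estimated objective gives
\begin{equation}\label{eq:normal}
\EE[\lambda_Y(q-p_t)(z_Y-p_t)]\leq\zeta':=6W^2m\Lambda^2/Q\qquad\text{for all $q\in\Pk$ with }|q|\leq W.
\end{equation}
We may assume $\zeta'\leq1$, since otherwise the theorem is trivial. Taking $q=0$ shows that
\[
\EE[\lambda_Y(z_Y-p_t)^2]\leq\EE[\lambda_Yz_Y^2]+2\zeta'\leq2\Lambda^2.
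\]
Now let $c$ be optimal in the class and let $q$ approximate it. By Cauchy--Schwarz, replacing $q$ with $c$ in \eqref{eq:normal} costs at most $2\Lambda^2\epsilon$. Summing over the rounds, $\EE S_X(Y,c(X))\leq r(\zeta'+2\Lambda^2\epsilon)$. By Lemmas \ref{lem:stop} and \ref{lem:round},
\[
\err(\hat g)\leq\EE\, m_Y(X)\leq\EE\, T_X(Y,c(X))=(1+\gamma)\Popt+\EE S_X(Y,c(X)).\qedhere
\]
\end{proof}

\subsection{Lower Bounds}
In the next definition, $C$ stands for the value of the best classifier and $P_t$ for the part of it that is known after $t$ rounds.

\begin{definition}
An \emph{$r$-chain} is a finitely valued random vector $(Y,C,P_1,\dots,P_r)$ with $Y,C\in\pmm$ such that, with $H_t=(Y,P_1,\dots,P_t)$,
\begin{equation}\label{eq:chain}
\EE[C-P_t\mid H_{t-1}]=0,\qquad \EE[P_t(C-P_t)\mid H_{t-1}]\geq0\qquad(1\leq t\leq r).
\end{equation}
Its \emph{noise} is $\eta=\PP\{Y\neq C\}$. Its \emph{Bayes error} $\beta$ is the least error of a predictor of $Y$ from $(P_1,\dots,P_r)$.
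\end{definition}

\begin{theorem}\label{thm:lower}
Fix an $r$-chain and $\epsilon\in(0,1)$. There is $\nu>0$ such that, for all large $d$ and every $(r,2^{d^\nu})$-learner, there are a distribution $D$, a valid way of answering queries, and a half-space $c$ for which:
\begin{itemize}
\item $\{c\}$ is $(\epsilon,1)$-approximated under $D$ with bound $1$, and $\err(c)\leq\eta+\epsilon$;
\item with probability at least $1-2^{-d^\nu}$, every output predictor has error at least $\beta-\epsilon$.
\end{itemize}
\end{theorem}

The proof is in Section \ref{sec:proof}. Letting $\epsilon$ and $\zeta$ tend to zero shows that $\alpha_r\geq\beta/\eta$ for every chain with $\eta>0$. We give two chains. Both are described by unnormalized masses, which does not affect \eqref{eq:chain} or $\beta/\eta$. In both, part of the population \emph{leaves} at each step $t$. For that part, $P_t$ reveals the departure and the value of $C$, and we set $P_s=C$ for all $s>t$. So \eqref{eq:chain} needs checking only on the population that has not yet left, separately for each label.

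\begin{lem}\label{lem:chainA}
For every $r\geq1$ and $\sigma>0$ there is an $r$-chain with $\beta/\eta=1+\frac{1}{4r(r+\sigma)}$.
\end{lem}
\begin{proof}
Let $e_t=1/(\sigma+t)$. The label is uniform within each group below, and $P_t=0$ until a group leaves. Two groups leave at step $t$. The first has mass $e_{t-1}-e_t$, with $C=Y$ and $P_t=(\sigma+t)Y$. The second has mass $4$, with $C$ uniform and independent of $Y$, and $P_t=C/2$. A last group, of mass $e_r$ and with $C=Y$, never leaves.

Given $Y=y$, both $C$ and $P_t$ sum to $ye_{t-1}$ over the population present before step $t$. The sum of $P_t(C-P_t)$ is $1-(e_{t-1}-e_t)(\sigma+t)(\sigma+t-1)=0$. The noise has mass $2r$, and the Bayes error has mass $2r+e_r/2$.
\end{proof}

\begin{lem}\label{lem:chainB}
For all large $r$ there is an $r$-chain with $\beta/\eta\geq1+\big(\frac{\pi^2}{16}-O(r^{-1/3})\big)/r^2$.
\end{lem}
\begin{proof}
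Let $\kappa=\frac{\pi}{4r}(1-r^{-1/3})$ and define
\[
s_0=\sqrt\kappa,\qquad s_t=s_{t-1}-2(\kappa^2+s_{t-1}^2).
\]
We first check that $s_t\geq\kappa^2$ for $t\leq r$. Put $\varphi_t=\arctan(s_t/\kappa)$, so $\varphi_0\geq\pi/2-\sqrt\kappa$. Suppose $s_{t-1}\geq0$ and let $\ell=\sqrt{\kappa^2+s_{t-1}^2}\leq\sqrt{2\kappa}$. On $[s_t,s_{t-1}]$ we have $\sqrt{\kappa^2+s^2}\geq\ell-2\ell^2$. Hence $\varphi_{t-1}-\varphi_t\leq2\kappa/(1-2\ell)^2$. By induction, $\varphi_t\geq\frac\pi2r^{-1/3}-O(r^{-1/2})\geq\kappa$ for all $t\leq r$, as needed.

The population present after step $t$ (initially, for $t=0$) has the following masses:
\[
\begin{array}{c|cccc}
(Y,C)&(+,+)&(+,-)&(-,+)&(-,-)\\\hline
\text{mass}&1+s_t&s_t-\kappa^2&1&s_t
\end{array}
\]
Thus mass $\delta=s_{t-1}-s_t$ leaves three of the four groups at step $t$. Put $\bar s=(s_{t-1}+s_t)/2$. We define $P_t$ through $G=(1-P_t)/2$, which takes the values
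\[
g_0=\frac{\bar s}{1+\bar s},\qquad g_1=\frac{1+g_0}{2},\qquad g_2=-\frac{\kappa^2+(s_t-\kappa^2)g_0}{\delta}
\]
on those who stay, those who leave with $C=-1$, and those who leave with $C=+1$, respectively. These values are distinct.

Let $I=(1-C)/2$. For $Y=-1$, the sum of $G$ is $(1+s_t)g_0+\delta g_1=s_{t-1}$. For $Y=+1$, it is $(1+2s_t-\kappa^2)g_0+\delta g_1+\delta g_2=s_{t-1}-\kappa^2$. In both cases it equals the sum of $I$, which is the first condition in \eqref{eq:chain}.

Given this, the second condition says that $(G-g_0)(I-G)$ has a nonnegative sum. For $Y=-1$ the sum is $\delta(1-g_0)^2/4$. For $Y=+1$ it is
\[
\frac{\delta(1-g_0)^2}{4}+\delta g_2(g_0-g_2)
=\frac{(1-g_0)^2}{\delta}\Big[\frac{\delta^2}{4}-(\kappa^2+s_t\bar s)(\kappa^2+s_{t-1}\bar s)\Big].
\]
This is nonnegative because $\delta/2=\kappa^2+s_{t-1}^2$.

The noise has mass $1+s_0-\kappa^2$. Those who leave with $C=-1$ have balanced labels and contribute $s_0-s_r$ to the Bayes error. Those who never leave contribute $\min\{1+2s_r-\kappa^2,\,1+s_r\}=1+s_r$. So $\beta/\eta=(1+s_0)/(1+s_0-\kappa^2)\geq1+\kappa^2/(1+\sqrt\kappa)$.
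\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} and Lemmas \ref{lem:chainA} and \ref{lem:chainB} together give our main result.

\begin{theorem}\label{thm:main}
We have $\alpha_1=5/4$, and $\alpha_r\geq1+1/(4r^2)$ for every $r$. As $r\to\infty$,
\[
\alpha_r=1+\frac{\pi^2}{16r^2}\big(1+O(r^{-1/3})\big).
\]
\end{theorem}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:proof}
We use the following lemma, proved in Appendix \ref{app:xi}. It gives a random multiplier that is almost the identity in $2$-norm, yet cancels every sign-dependent moment of degree between $3$ and $K$.

\begin{lem}\label{lem:xi}
For integers $N\geq1$, $K\geq3$ and $\delta\in(0,1)$, there is a random $\xi\in\mathbb{R}^N$ with $\max_i|\xi_i|\leq256N^3K^6/\delta$ and $\EE\max_i|\xi_i-1|^2\leq\delta$ such that $\EE\prod_i\xi_i^{a_i}=0$ whenever $3\leq\sum_ia_i\leq K$ and some exponent $a_i$ is odd.
\end{lem}

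Put $P_0=0$, $P_{r+1}=C$ and $\Delta_t=P_t-P_{t-1}$. Let $b\geq1$ bound all $|\Delta_t|$ and $|C-P_t|$. Fix $\tau>0$ with $3b(r+1)\sqrt\tau\leq\epsilon$, and let $K$ be a large integer. In this section, \emph{polynomial} means $K^{O(1)}$, with constants that depend only on the chain and $\tau$. Every new random choice uses fresh randomness.

\subsection{Encoding the chain}
For $t=r+1,\dots,1$ we construct a random string $X_t\in\pmm^{d_t}$ and a fixed vector $w_t$ with positive entries. The coordinates are arranged in rows numbered from $0$. We maintain three properties.
\begin{itemize}
\item[(A)] Both $d_t$ and $1/\min_iw_{t,i}$ are polynomial, $|w_t|\leq\tau$, and
\[
\norm{w_t\cdot X_t-(C-P_{t-1})}_2\leq3b(r+2-t)\sqrt\tau.
\]
\item[(B)] For $i$ in row $0$, $\EE[X_{t,i}\mid H_{t-1}]=\mu_t\,\EE[C-P_{t-1}\mid H_{t-1}]$ with a constant $\mu_t\geq0$. For other $i$ this conditional mean is zero.
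\item[(C)] $\EE[X_{t,i}X_{t,j}\mid H_{t-1}]$ is nonnegative if $i,j$ share a row, and zero otherwise.
\end{itemize}

The string $X_{r+1}$ has one row. With $M_0=2b\sqrt K/\tau$, it consists of $n=\lceil M_0^2/\tau^2\rceil$ bits that, given the chain, are independent with mean $\Delta_{r+1}/M_0$. Each has weight $M_0/n$. Properties (A)--(C) are immediate.

For $t\leq r$, let $Z=(\Delta_t,X_{t+1})$ and $w=(1,w_{t+1})$, both indexed by $0,\dots,N-1$. By (B) and \eqref{eq:chain}, $\EE[Z_i\mid H_{t-1}]=0$ for $i\geq1$. For $i\neq j$ put $m_{ij}=\EE[Z_iZ_j\mid H_{t-1}]$. If $j$ lies in row $0$ of $X_{t+1}$, then
\[
m_{0j}=\mu_{t+1}\EE[\Delta_t(C-P_t)\mid H_{t-1}]=\mu_{t+1}\EE[P_t(C-P_t)\mid H_{t-1}]\geq0.
\]
For other $j$ we have $m_{0j}=0$. With (C), this shows that every $m_{ij}$ is nonnegative. We obtain $X_t$ from $Z$ in three steps.

\noindent\textbf{Step 1: second moments.} With probability $1-\tau$, let $Z'=Z$. Otherwise choose a uniform pair $\{i,j\}$ and a uniform sign, and let $Z'$ be the \emph{decoy}
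\[
\pm\Big(\binom N2\frac{(1-\tau)m_{ij}}{\tau w_iw_j}\Big)^{1/2}(w_j\mathbf{e}_i-w_i\mathbf{e}_j),
\]
where the $\mathbf{e}_i$ are the standard basis vectors. Given $H_{t-1}$, the mean of $Z'$ is $1-\tau$ times that of $Z$, and $Z'_iZ'_j$ has mean zero for $i\neq j$. Every decoy is orthogonal to $w$. The entries of $Z'$ are bounded by a polynomial $B\geq1$.

\noindent\textbf{Step 2: higher moments.} Let $Z''=\xi\circ Z'$, where $\xi$ is given by Lemma \ref{lem:xi} with $\delta=(\tau/(NB))^2$. The entries of $Z''$ are bounded by a polynomial $M\geq1$.

\noindent\textbf{Step 3: bits.} Row $i$ of $X_t$ consists of $n=\lceil8M^2/\tau^2\rceil$ bits of mean $Z''_i/(2M)$, each with weight $2Mw_i/n$. All bits are independent given $Z''$.

We have $|w_t|^2=4M^2|w|^2/n\leq\tau^2$. The three steps increase the error in (A) by at most $b\sqrt\tau$, $NB\sqrt\delta=\tau$ and $|w_t|\leq\tau$, respectively. This proves (A). Properties (B) and (C) follow from Step 1, the independence of $\xi$, the inequality $\EE\xi_0>0$, and the identity $\EE[\Delta_t\mid H_{t-1}]=\EE[C-P_{t-1}\mid H_{t-1}]$.

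Call a set $S$ of coordinates of $X_t$ \emph{even} if it meets each row $i\geq1$ in an even number of places. If $S$ meets row $i$ in $a_i$ places, then
\[
\EE[X_t^S\mid H_{t-1}]=(2M)^{-|S|}\;\EE\Big[\prod_i\xi_i^{a_i}\Big]\;\EE\Big[\prod_i(Z_i')^{a_i}\Bigm|H_{t-1}\Big].
\]
Suppose $S$ is not even. The last factor vanishes if $|S|\leq2$, and the middle one vanishes if $3\leq|S|\leq K$. The whole expression is always at most $2^{-|S|}$ in absolute value. Hence, for $t\leq r$,
\begin{equation}\label{eq:small}
\big|\EE[X_t^S\mid H_{t-1}]\big|\leq2^{-K}\qquad\text{whenever $S$ is not even.}
\end{equation}

\subsection{Masking}
Draw independent uniform keys $v_t\in\pmm^{d_t}$. Put $V_{r+1}=v_{r+1}$. For $t\leq r$, obtain $V_t$ from $v_t$ by multiplying each row $i\geq1$ by the sign $V_{t+1,i}$. Then $V_t$ is uniform and independent of $v_1,\dots,v_{t-1}$, and $V_t^S=v_t^S$ for even $S$. Let $\tilde X_t=V_t\circ X_t$, and let $D_v$ be the law of $(\tilde X_1,Y)$ for fixed keys.

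Take $q(x)=(V_1\circ w_1)\cdot x$ and $c=\sign[q]$. By (A), $|q|\leq1$ and $\norm{q(\tilde X_1)-C}_2\leq\epsilon$. Since $c$ is a nearest sign to $q$, we get $\norm{q-c}_2\leq\epsilon$. Also $c\neq C$ implies $|q-C|\geq1$, so $\err(c)\leq\eta+\epsilon^2$. This proves the first assertion of the theorem for all keys.

We can generate $\tilde X_t$ by applying Steps 2 and 3 to $(1,V_{t+1})\circ Z'$ and multiplying the result by $v_t$. This has two consequences.
\begin{itemize}
\item[(i)] If level $t$ has no decoy, then $\tilde X_t$ is generated from $(\Delta_t,\tilde X_{t+1})$ using only $v_t$ and fresh randomness.
\item[(ii)] If level $t$ has a decoy, the law of $\tilde X_t$ given $H_{t-1}$ depends on the keys only through $v_t$ and $v_{t+1}$.
\end{itemize}
To see (ii), note that a decoy has a uniform sign. Its masked law therefore depends only on the product of entries $i$ and $j$ of $(1,V_{t+1})$. If $m_{ij}\neq0$, then either $i,j$ share a row of $X_{t+1}$, or one is $0$ and the other lies in row $0$. In both cases that product is determined by $v_{t+1}$.

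\subsection{Answering the queries}
Let $\phi$ be a query in round $t\leq r$, and let $E_t$ be the event that levels $1,\dots,t-1$ have no decoy. Off $E_t$, apply (ii) at the first level with a decoy and (i) at the earlier levels. This shows that $\EE[\phi\,\mathbf{1}_{E_t^c}]$ depends on the keys only through $v_1,\dots,v_t$.

By (i), there are functions $\psi_h:\pmm^{d_t}\to[-1,1]$, determined by $\phi$ and $v_1,\dots,v_{t-1}$, such that
\[
\EE[\phi\,\mathbf{1}_{E_t}]=\EE\,\psi_{H_{t-1}}(\tilde X_t)=\sum_Sc_SV_t^S,\qquad
c_S=\EE\big[\hat\psi_{H_{t-1}}(S)\,\EE[X_t^S\mid H_{t-1}]\big].
\]
Here $\hat\psi_h(S)$ are the Fourier coefficients under the uniform distribution. Define the \emph{nominal answer} to be $\EE\phi$ with the terms for non-even $S$ deleted. It depends only on $\phi$ and $v_1,\dots,v_t$.

Fix the learner's coins and run it on nominal answers. By induction, its queries in round $t$ depend only on $v_1,\dots,v_{t-1}$. Condition on these keys. By \eqref{eq:small}, Jensen's inequality and Parseval's identity, the sum of the deleted terms has mean square at most $4^{-K}$ over $V_t$. By Markov's inequality and a union bound, all nominal answers are within $1/Q$ of the truth, except with probability $rQ^34^{-K}$.

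\subsection{The output}
In the nominal run, each output predictor $g$ depends only on $v_1,\dots,v_r$. Condition on these keys. Let $\psi_h(x)\in[0,1]$ be the probability that $g$ errs given $E_{r+1}$, $H_r=h$ and $\tilde X_{r+1}=x$. Then
\[
\err(g)\geq(1-\tau)^r\sum_Sc_Sv_{r+1}^S,\qquad c_S=\EE\big[\hat\psi_{H_r}(S)\,\EE[X_{r+1}^S\mid H_r]\big].
\]
The generation in (i) does not use $Y$. Thus $c_\emptyset$ is the error of a randomized predictor of $Y$ from $P_1,\dots,P_r$, and $c_\emptyset\geq\beta$.

For the other terms we use the hypercontractive inequality $\norm{F}_K^2\leq\sum_S(K-1)^{|S|}\hat F(S)^2$, valid for every real $F$ on the uniform cube \cite{OD}. The bits of $X_{r+1}$ have bias at most $\tau/(2\sqrt K)$. So $F(v)=\sum_{S\neq\emptyset}c_Sv^S$ satisfies
\[
\norm F_K^2\leq\sum_{S\neq\emptyset}(\tau^2/4)^{|S|}\,\EE\,\hat\psi_{H_r}(S)^2\leq\tau^2/4,
\]
and $\PP\{|F(v_{r+1})|>\tau\}\leq2^{-K}$. Except with probability $Q2^{-K}$, every output therefore has error at least $\beta-(r+1)\tau\geq\beta-\epsilon$.

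The actual oracle gives the nominal answer when it is valid, and the exact mean otherwise. For $Q\leq2^{K/3}$ and large $K$, the two exceptional probabilities sum to at most $2^{-K/3}$. Outside these events the actual run equals the nominal run. By averaging, some fixed choice of keys has the same bound over the learner's coins.

Finally, $d_1\leq K^A$ for a constant $A$. Given $d$, take $K=\lfloor d^{1/A}\rfloor$, pad the input with constant coordinates, and let $\nu=1/(2A)$. \qed

\section{Learning Other Hypothesis Classes}
\subsection{Generalized approximated class}
Heidari and Szpankowski also consider classes that are within $\epsilon$ of an arbitrary finite-dimensional space $\mathcal{H}$ of square-integrable functions. Lemmas \ref{lem:step}--\ref{lem:round} do not involve the domain or the space. If each weighted regression is solved exactly over $\mathcal{H}$, then \eqref{eq:normal} holds with $\zeta'=0$ for all $q\in\mathcal{H}$. The proof of Theorem \ref{thm:upper} then gives error $(1+\gamma)\Popt+O(r^4\epsilon)$, with no bound on coefficients.

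\subsection{Approximation in a stronger norm}
Theorem \ref{thm:main} depends on approximation being measured in the $2$-norm. Suppose instead that $\norm{c-q}_4\leq\epsilon\leq1$ and $|q|\leq W$. Then one round gives factor $1$, if running time is ignored.

Indeed, $\norm{q^2-1}_2\leq\norm{q-c}_4\norm{q+c}_4\leq3\epsilon$. One round of moment queries, with $Q=\mathrm{poly}(W,(d+1)^k,1/\epsilon)$, estimates $\EE(p^2-1)^2$ and $\EE[Yp]$ to within $\epsilon^2$ for all $p\in\Pk$ with $|p|\leq W$. Maximize the second estimate subject to the first being at most $10\epsilon^2$. The polynomial $q$ is feasible, and $|p(x)-\sign[p(x)]|\leq|p(x)^2-1|$ for every $x$. Hence the sign of the maximizer has error at most $\Popt+O(\epsilon)$.

\appendices
\section{Proof of Lemma \ref{lem:stop}}\label{app:stop}
Fix $x$, and let $h=n_+b_+=n_-b_-=(b_+^{-2}+b_-^{-2})^{-1/2}$. In round $1$,
\[
b_y=f_1/\sqrt2,\qquad R=L=2f_1,\qquad hR=f_1^2.
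\]
For $r=1$ we have $f_1=1/2$, so $L=1$ and Lemma \ref{lem:step} finishes the proof.

\paragraph{Monotonicity}
Suppose $x$ is active in rounds $t$ and $t+1$. Mark the quantities of round $t+1$ with primes, and let $f=f_{t+1}$. By \eqref{eq:squares}, $a'_y=|b_y+n_yU_y|$ and $u'_y=\sqrt{U_y^2+f^2}$. The numbers $e_y=u_y'+U_y$ and $g_y=u'_y-U_y$ are positive, and
\[
e_yg_y=f^2,\qquad R'-R=g_++g_-.
\]
The increment $B_y=b_y'-b_y$ satisfies
\begin{equation}\label{eq:inc}
B_y\geq n_yU_y+n_y'u_y'=\frac{n_y+n_y'}{2}\,e_y+\frac{n_y'-n_y}{2}\,g_y.
\end{equation}
Since $n$ and $n'$ are positive unit vectors, some label $y$ has $n_y'\geq n_y$. For that label, $B_y>0$ by \eqref{eq:inc}. Moreover, $n'_y\geq n_y$ means $b'_{-y}/b'_y\geq b_{-y}/b_y$, so $B_{-y}>0$ too. Therefore $b_+$, $b_-$, $\rho$, $h$ and $R$ all increase.

As $x$ stayed active, $\rho<L<1$. Thus $b_y<1$ and $n_y=b_{-y}/\rho\geq f_1/\sqrt2$. From $a_y'<1$ we get $|U_y|\leq2\sqrt2/f_1$, and so $R'\leq8/f_1$. Since $f_1\geq\sqrt{\gamma/r}\geq r^{-3/2}/2$, the first claim of the lemma follows.

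\paragraph{Progress in a slow step}
Let $\omega=r^{-1/2}$. Call the step from $t$ to $t+1$ \emph{slow} if each of $b_+$, $b_-$ and $R$ grows by a factor of at most $1+\omega$. We claim that in a slow step
\begin{equation}\label{eq:progress}
\sqrt{h'R'}\geq\sqrt{hR}+\frac{f}{1+\omega},\qquad \rho'^2-\rho^2\geq\frac{4hR}{1+\omega}.
\end{equation}

First, $b_y\geq u_yn_y$ gives $\rho=n_-b_++n_+b_-\geq Rn_+n_-$. The function $n_y=b_{-y}/\rho$ increases with $b_{-y}$. As $b_y$ grows to $b'_y$ with $b_{-y}$ fixed, its derivative is at most $b_y'b_{-y}/\rho^3\leq2n_+n_-/\rho\leq2/R$ in absolute value. Hence $n_y-n_y'\leq2B_y/R$. We also have $g_y\leq\omega R$ and $n_y\geq n_y'/(1+\omega)$. Substituting these in \eqref{eq:inc} gives $B_y\geq n'_ye_y/(1+\omega)-\omega B_y$, that is,
\[
B_y\geq n_y'e_y/(1+\omega)^2.
\]
As a function of $(b_+,b_-)$, $h$ is a multiple of a power mean with exponent $-2$. It is concave, and its partial derivatives are $n_y^3$. Thus $h'-h\geq\sum_y(n_y')^3B_y$. By Cauchy--Schwarz,
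\[
(h'-h)(R'-R)\geq\frac{\big(\sum_y(n_y')^4e_y\big)\big(\sum_yg_y\big)}{(1+\omega)^2}\geq\frac{f^2}{(1+\omega)^2}.
\]
Since $\sqrt{h'R'}\geq\sqrt{hR}+\sqrt{(h'-h)(R'-R)}$, the first part of \eqref{eq:progress} follows. For the second, \eqref{eq:inc} gives
\[
\rho'^2-\rho^2\geq2\sum_yb_y(n_yU_y+n_y'u_y')\geq2hR+\frac{2h'R'}{1+\omega}\geq\frac{4hR}{1+\omega}.
\]

\paragraph{Summation}
Suppose $x$ is still active after round $r$. Then $\rho<1$ in every round. The increasing quantities $b_\pm$ and $R$ stay between $f_1/\sqrt2$ and $8/f_1$. So the number $J$ of steps that are not slow is $O(\sqrt r\log r)$. Put $A=\sqrt{2\gamma/r}$, so that $f_t\leq A$, and let
\[
F_t=\sum_{s\leq t}f_s=A\,\frac{\sin(\pi t/2r)}{2\sin(\pi/4r)}.
\]
Then $\frac{2Ar}{\pi}\sin\frac{\pi t}{2r}\leq F_t\leq Ar$, and hence $4\sum_{t<r}F_t^2\geq16\gamma r(r-1)/\pi^2$.

By monotonicity and the first part of \eqref{eq:progress}, $\sqrt{hR}\geq(F_t-JA)/(1+\omega)$ in round $t$. Summing the second part over the slow steps shows that, in round $r$,
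\[
\rho^2\geq\frac{4}{(1+\omega)^3}\Big(\sum_{t<r}F_t^2-3JA^2r^2\Big)
\geq\frac{16\gamma r^2}{\pi^2}\Big(1-O\Big(\frac{\log r}{\sqrt r}\Big)\Big).
\]
Since $16\gamma r^2/\pi^2=1+r^{-1/3}$, the right side exceeds $1$ for large $r$. This is a contradiction. \qed

\section{Proof of Lemma \ref{lem:xi}}\label{app:xi}
We use two classical facts about a real polynomial $p$ of degree at most $j$ that is bounded by $1$ on $[-1,1]$ \cite{BE}. Markov's inequality gives $|p'(s)|\leq j^2$ on $[-1,1]$. Chebyshev's extremal property gives $|p(N)|\leq(2N)^j$ for $N\geq1$.

Let $M=256N^3K^6/\delta$. Consider the space of polynomials $F(s,u)=\sum_{i=3}^Ks^iF_i(u)$ with $\deg F_i\leq i$. Suppose $F$ is bounded by $1$ on $[-1,1]^2$. Repeated use of the first fact bounds $F_i$ by $K^{2i}$ on $[-1,1]$. The second fact then gives
\[
|F(1/M,N)|\leq\sum_{i\geq3}(2NK^2/M)^i\leq16N^3K^6/M^3=:m.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1,1]^2$ of total variation at most $m$ such that
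\[
\int s^iu^l\,d\mu=M^{-i}N^l\qquad(3\leq i\leq K,\ 0\leq l\leq i).
\]
Define a measure on triples $(s,u,\sigma)\in[-1,1]^2\times\pmm^N$ by
\[
d\mu'=2^{-N}\Big(3\,d|\mu|-\prod_{j}\big(1+u\sigma_j/N\big)\,d\mu\Big).
\]
The product lies in $[0,e]$, so $\mu'$ is nonnegative. Its total mass $m'$ is at most $4m$. Let the law of $\xi$ be $1/(1+m')$ times the sum of a unit mass at $(1,\dots,1)$ and the image of $\mu'$ under $(s,u,\sigma)\mapsto Ms\sigma$.

Take a monomial of degree $i\in[3,K]$ with $l\geq1$ odd exponents. Averaging over $\sigma$ removes the term with $|\mu|$. So the integral of the monomial against the image of $\mu'$ is $-M^iN^{-l}\int s^iu^l\,d\mu=-1$, which cancels the contribution of the unit mass. Finally, $\max_i|\xi_i|\leq M$ and $\EE\max_i|\xi_i-1|^2\leq4m(2M)^2=\delta$. \qed

\end{document}
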